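# A short proof of asymptotic normality for sequential change-point detection in Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keshavarz, Michailidis and Atchadé introduced an online test for changes in the precision matrix of a high-dimensional Gaussian graphical model. Their main theorem states that the test statistic is asymptotically standard Gaussian when no change occurs, whether the pre-change matrix is known or estimated. We give a short, self-contained proof that never refers to the graph. After a cutoff, the statistic is a function of a Gaussian vector with bounded gradient and Hessian of order $p^{-1/2}$, and one integration by parts gives the limit. The proof covers every window length and removes the degree condition of the original theorem. It also gives the exact asymptotic power, which confirms the original detection rate and corrects its constant.

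## 1 Introduction

A change in the conditional dependence structure of a Gaussian vector is a change in its precision matrix. Detecting it online is difficult, because the $w$ observations that follow the change may be far fewer than the $p$ nodes. Keshavarz, Michailidis and Atchadé [KMA18] avoid estimating the post-change matrix. They apply a convex barrier to the conditional log-likelihood of each node and sum over the nodes.

Their test is calibrated by a central limit theorem under the null hypothesis. It appears as Theorem 3.1 of [KMA18] for a known pre-change matrix and as Theorem 4.1 for an estimated one. We take these two statements as the main theorem and prove both under weaker hypotheses. All references to [KMA18] concern the 2018 arXiv version.

Earlier approaches to limits of this kind fall into two groups.

(a) *Local dependence.* The proof in [KMA18] follows Bolthausen [Bol82] and Guyon [Guy95]. It splits Stein's equation into three terms, counts connected quadruples of nodes, and uses gamma and polygamma calculations. A separate node-by-node perturbation analysis treats the estimated matrix. For a known sparse matrix, Janson's cumulant argument for dependency graphs [Jan88] would shorten the first part. It still requires moment and variance bounds, a count of connected tuples and a degree condition. It does not apply after estimation or after a change, when the dependency graph can be complete.

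(b) *Gaussian subordination.* Breuer and Major [BM83] approximate the summands by polynomials and count diagrams. Bardet and Surgailis [BS11] treat non-stationary arrays. Their theorem requires fixed $w$ and an ordering of the nodes along which correlations decay.

We use instead the interpolation argument behind Chatterjee's second-order Poincaré inequality [Cha09]. Nourdin, Peccati and Reinert [NPR09] applied that inequality to smooth functions of a stationary Gaussian process. The case we need takes a few lines, and we prove it. The contribution here is the observation that one cutoff makes this argument apply uniformly in $w$, so that a single proposition handles the known, estimated and post-change cases.

**Outline of the proof strategy.** The statistic is a standardized sum $\sum_s F(Z_s)$, where the $Z_s$ are correlated standard Gaussian vectors in $\mathbb R^w$.

(a) Cutting off the large values of $F$ makes its first two derivatives bounded, uniformly in $w$ (Lemma A.1).

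(b) The cutoff changes the standardized sum only slightly in $L^2$ (Lemma B.1). This type of reduction goes back to [BM83].

(c) The Hessian of the truncated sum is block diagonal, so standardization makes its norm $O(p^{-1/2})$. This forces a Gaussian limit (Lemma B.2).

Section 2 defines the test. Sections 3 and 4 state the results for known and estimated matrices, and Section 5 lists open questions. The theorems are proved in Section 6 and the lemmas in Appendices A and B.

**Notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\|\cdot\|_{1\to1}$ for the largest absolute column sum. For positive definite $A$, the correlation matrix $R(A)$ has entries $A_{su}/\sqrt{A_{ss}A_{uu}}$. The standard Gaussian distribution function is $\Phi$, and $Q_\pi=\Phi^{-1}(1-\pi)$. Limits are taken as $p\to\infty$, with $w=w(p)\ge1$ arbitrary. Constants in $\lesssim$ and $\asymp$ depend only on the fixed bounds imposed on the matrices, never on $p$ or $w$.

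## 2 Problem formulation and test statistic

### 2.1 Setup

The observations $X_1,X_2,\ldots\in\mathbb R^p$ are independent centered Gaussian vectors. Let $\Omega$ be the precision matrix at time $t$. Let $\Omega'$ be the common precision matrix of the window $X_{t+1},\ldots,X_{t+w}$, and put $\Sigma'=(\Omega')^{-1}$. The problem is to test
$$\mathbb H_{0,t}:\Omega'=\Omega\qquad\text{against}\qquad\mathbb H_{1,t}:\Omega'\ne\Omega .$$

Define
$$f(y)=y-1-\log y,\qquad F(z)=w\,f(|z|^2/w)\quad(z\in\mathbb R^w\setminus\{0\}).$$
By Taylor's theorem,
$$f(y)\asymp(y-1)^2\quad\text{on each fixed compact subinterval of }(0,\infty).\tag{2.1}$$

Let $\zeta\sim\mathcal N(0,I_w)$, $\mu_w=\mathbb EF(\zeta)$ and $v_w=\operatorname{var}F(\zeta)$. Let $h_w(r)$ be the correlation of $F(\zeta)$ and $F(\zeta')$, where $\zeta,\zeta'$ are jointly Gaussian standard vectors with cross-covariance $rI_w$. In the notation of [KMA18], $\mu_w=wg_1(w)$ and $v_w=w^2g_2^2(w)$. We need no formula for these quantities.

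### 2.2 The statistic for known and unknown pre-change matrices

For positive definite $A$, set
$$Y_s(A)=\frac1{wA_{ss}}\sum_{j=1}^w(AX_{t+j})_s^2,\qquad \sigma^2(A)=v_w\sum_{s,u=1}^ph_w\big(R(A)_{su}\big),$$
$$T(A)=\frac1{\sigma(A)}\sum_{s=1}^p\big[wf(Y_s(A))-\mu_w\big].$$
The statistics of [KMA18] are $T_t=T(\Omega)$ and $\hat T_t=T(\hat\Omega)$. Here $\hat\Omega$ is a symmetric estimate computed from $X_1,\ldots,X_t$, and we set $\hat T_t=0$ if it is not positive definite. For a false alarm level $\pi_0$, an alarm is raised when the statistic is at least $Q_{\pi_0}$.

## 3 Asymptotic analysis for a known $\Omega$

**Assumption 3.1.** The eigenvalues of $\Omega$ and $\Omega'$ lie in a fixed interval $[\alpha,M]\subset(0,\infty)$.

In [KMA18], both matrices have smallest eigenvalue at least $\alpha$ and $\|\cdot\|_{1\to1}$ at most $M$. This implies Assumption 3.1, because $\|A\|\le\|A\|_{1\to1}$ for symmetric $A$. That paper also assumes
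$$\bar d\,d_{\max}=o(\sqrt p),\tag{3.1}$$
where $\bar d$ and $d_{\max}$ are the average and largest numbers of nonzero entries in a row of $\Omega$. We do not use (3.1).

### 3.1 The limit of $T_t$ under $\mathbb H_{0,t}$

**Theorem 3.1.** Under Assumption 3.1 and $\mathbb H_{0,t}$, we have $T_t\xrightarrow{d}\mathcal N(0,1)$.

**Remark 3.1.** Remark 3.1 of [KMA18] asks whether (3.1) comes from the analysis or from a weakness of the test. Theorem 3.1 shows that it comes from the analysis. In particular, the theorem covers the star graphs simulated in that paper.

### 3.2 The limit of $T_t$ under $\mathbb H_{1,t}$

As in [KMA18], the size of the change is measured by
$$\bar\Psi_p=\frac1p\sum_{s=1}^pf(1+\Delta_s),\qquad 1+\Delta_s=\frac{(\Omega\Sigma'\Omega)_{ss}}{\Omega_{ss}}.$$
Put $\sigma_0=\sigma(\Omega)$ and $\sigma_1=\sigma(\Omega\Sigma'\Omega)$.

**Theorem 3.2.** Under Assumption 3.1, $\sigma_0\asymp\sigma_1\asymp\sqrt p$, and for each fixed $x$,
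$$\mathbb P(T_t<x)=\Phi\Big(\frac{x\sigma_0-wp\bar\Psi_p}{\sigma_1}\Big)+o(1).\tag{3.2}$$
Fix $\pi_0,\pi_1\in(0,\frac12]$. The false alarm probability tends to $\pi_0$. The miss probability is at most $\pi_1+o(1)$ whenever
$$\bar\Psi_p\ge\frac{C_*}{w}\sqrt{\frac1p\Big[\log\frac1{2\pi_0}+\log\frac1{2\pi_1}\Big]},\qquad C_*=\sqrt{\frac{2(\sigma_0^2+\sigma_1^2)}p}\lesssim1.\tag{3.3}$$

**Remark 3.2.** Theorems 3.2 and 4.2 of [KMA18] state (3.3) with $4$ in place of $C_*$, although the argument there produces constants depending on $\alpha$ and $M$. Such dependence cannot be avoided.

Take $w=1$ and $\pi_0=\pi_1=\frac14$. Let $\Omega$ be block diagonal, with blocks of fixed size $k$ having diagonal entries $1$ and other entries $\frac12$. Let $\Omega'=\Omega/\beta$, where $\beta>1$ solves $f(\beta)=4\sqrt{(2\log2)/p}$. For large $p$, the hypotheses of their Theorem 3.2 hold with $\alpha=\frac14$ and $M=k$. Here
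$$\sigma_0^2=\sigma_1^2=pv_1\big[1+(k-1)h_1(\tfrac12)\big],$$
and $h_1(\frac12)>0$ by Lemma B.1. By (3.2), the limiting miss probability is $\Phi(Q_{1/4}-O(k^{-1/2}))$. For large $k$ this is close to $\frac34$, and so exceeds $\pi_1$.

## 4 Asymptotic analysis for an estimated $\Omega$

For symmetric $A$, let
$$\delta(A)=\|A-\Omega\|+\frac w{\sqrt p}\|A-\Omega\|_F^2 .$$

**Assumption 4.1.** $\delta(\hat\Omega)\to0$ in probability.

**Theorem 4.1.** Under Assumptions 3.1 and 4.1, Theorems 3.1 and 3.2 hold with $\hat T_t$ in place of $T_t$.

**Remark 4.1.** Theorem 4.1 of [KMA18] concerns the CLIME estimator computed from
$$n\ge Cp\,d_{\max}\log^2p\,\max(w,\log p)\tag{4.1}$$
pre-change observations. To check Assumption 4.1 we use the same published estimation bounds as that paper, namely [CLL11, Theorems 1(i) and 4(i)] with $q=0$.

For Gaussian data these read as follows. Suppose $\|\Omega\|_{1\to1}\le M$, $\lambda_{\min}(\Omega)\ge\alpha$ and $\log p=o(n)$. Let the tuning parameter be $C_0M\sqrt{(\log p)/n}$ for a suitable $C_0=C_0(\alpha)$. Then, with probability at least $1-4/p$,
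$$\|\hat\Omega-\Omega\|^2\lesssim\frac{d_{\max}^2\log p}n,\qquad\|\hat\Omega-\Omega\|_F^2\lesssim\frac{p\,d_{\max}\log p}n .$$
Assumption 4.1 therefore holds as soon as
$$d_{\max}\log p\,\max(d_{\max},w\sqrt p)=o(n).$$
This follows from (4.1), since $d_{\max}\le p$. Thus Theorem 4.1 contains the original result and needs a shorter burn-in period.

## 5 Future directions

(a) We assume that the whole window has one distribution. Windows that straddle a change, the subject of Theorem 3.3 of [KMA18] (stated there without proof), are not treated here.

(b) The results concern a single time $t$. Controlling false alarms over a long horizon would require tail estimates for the maximum of $T_t$ over overlapping windows.

## 6 Proofs

Let $R$ be a $p\times p$ correlation matrix. Call $Z_1,\ldots,Z_p\in\mathbb R^w$ an *$R$-array* if they are centered and jointly Gaussian with $\operatorname{cov}(Z_s,Z_u)=R_{su}I_w$. Since $R^2\preceq\|R\|R$,
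$$\sum_uR_{su}^2=(R^2)_{ss}\le\|R\|\qquad\text{for every }s.\tag{6.1}$$

**Proposition 6.1.** Let $(Z_s)$ be an $R$-array with $\|R\|\lesssim1$, and let $S=\sum_s[F(Z_s)-\mu_w]$. Then $\sigma^2:=\operatorname{var}S\asymp p$ and $S/\sigma\xrightarrow d\mathcal N(0,1)$.

*Proof.* Lemmas A.1(a) and B.1 give $\sigma^2\asymp p$. Fix $\varepsilon>0$, take $G$ from Lemma A.1(b), and put
$$H=\frac1\sigma\sum_s\big[G(Z_s)-\mathbb EG(Z_s)\big],\qquad v=\mathbb EH^2 .$$
Lemma B.1, applied to $F-G$, gives $\mathbb E(S/\sigma-H)^2\lesssim\varepsilon^2$. In particular, $|\sqrt v-1|\lesssim\varepsilon$.

As a function of $Z\in\mathbb R^{pw}$, the sum $\sum_sG(Z_s)$ has gradient of length at most $C_\varepsilon\sqrt p$. Its Hessian is block diagonal, so it has norm at most $C_\varepsilon$. Write $Z=(R^{1/2}\otimes I_w)\xi$ with $\xi$ standard Gaussian. As a function of $\xi$,
$$|\nabla H|\le\frac{C_\varepsilon\sqrt{p\|R\|}}\sigma\lesssim C_\varepsilon,\qquad\|\nabla^2H\|\le\frac{C_\varepsilon\|R\|}\sigma\lesssim\frac{C_\varepsilon}{\sqrt p}.$$
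Apply Lemma B.2 to $H$. Since $e^{ix}$ and $e^{-x^2/2}$ are $1$-Lipschitz, we get
$$\big|\mathbb Ee^{i\lambda S/\sigma}-e^{-\lambda^2/2}\big|\lesssim|\lambda|\varepsilon+\frac{\lambda^2C_\varepsilon^2}{\sqrt p}\qquad(\lambda\in\mathbb R).$$
Let $p\to\infty$ and then $\varepsilon\to0$. ∎

*Proof of Theorem 3.1.* Under $\mathbb H_{0,t}$, the vectors $\Omega X_{t+j}$ are independent with covariance $\Omega$. Hence $Z_s=\big((\Omega X_{t+j})_s/\sqrt{\Omega_{ss}}\big)_{j\le w}$ defines an $R(\Omega)$-array, and $\|R(\Omega)\|\le M/\alpha$. For this array $T_t=S/\sigma$, so Proposition 6.1 applies. ∎

*Proof of Theorems 3.2 and 4.1.* We first prove (3.2) for $T(A)$, where $A$ is any deterministic sequence of symmetric matrices with $\delta(A)\to0$. This includes $A=\Omega$.

Put $B=A\Sigma'A$ and $\eta_s=B_{ss}/A_{ss}$. For large $p$, the eigenvalues of $A$, $B$, $R(A)$ and $R(B)$, and the numbers $\eta_s$, lie in a fixed compact subinterval of $(0,\infty)$. The vectors $Z_s=\big((AX_{t+j})_s/\sqrt{B_{ss}}\big)_{j\le w}$ form an $R(B)$-array, and $Y_s(A)=\eta_s|Z_s|^2/w$.

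Expanding the logarithm gives $f(\eta y)=f(y)+f(\eta)+(\eta-1)(y-1)$, an identity also used in [KMA18]. Therefore
$$\sigma(A)\,T(A)=S+m+L,\qquad m=w\sum_sf(\eta_s),\quad L=\sum_s(\eta_s-1)(|Z_s|^2-w).\tag{6.2}$$
Proposition 6.1 gives $S/\sigma(B)\xrightarrow d\mathcal N(0,1)$. It also shows that $\sigma(A)$, $\sigma(B)$, $\sigma_0$ and $\sigma_1$ are all of order $\sqrt p$. By (6.1) and (2.1),
$$\mathbb EL^2=2w\sum_{s,u}(\eta_s-1)(\eta_u-1)R(B)_{su}^2\lesssim w\sum_s(\eta_s-1)^2\lesssim m .$$

Next we compare the deterministic terms with their values at $A=\Omega$. Let $\kappa=\|A-\Omega\|_F$, so that $w\kappa^2=o(\sqrt p)$, and let $m_0=wp\bar\Psi_p$. We have $\|B-\Omega\Sigma'\Omega\|_F\lesssim\kappa$, and hence $\sum_s(\eta_s-1-\Delta_s)^2\lesssim\kappa^2$. By (2.1) and $f'(y)=(y-1)/y$, the function $\sqrt f$ is Lipschitz on compact subintervals of $(0,\infty)$. The triangle inequality in $\mathbb R^p$ and Lemma B.3 now give
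$$|\sqrt m-\sqrt{m_0}|\lesssim\sqrt w\,\kappa=o(p^{1/4}),\qquad\frac{\sigma(A)}{\sigma_0}\to1,\qquad\frac{\sigma(B)}{\sigma_1}\to1 .$$

It suffices to prove (3.2) along subsequences on which $m_0/\sigma_0\to\gamma\in[0,\infty]$ and $\sigma_1/\sigma_0\to\rho\in(0,\infty)$. On such a subsequence, $m/\sigma(A)\to\gamma$.

- If $\gamma<\infty$, then $\mathbb EL^2=O(\sqrt p)$. So (6.2) gives $T(A)\xrightarrow d\mathcal N(\gamma,\rho^2)$, which is (3.2).
- If $\gamma=\infty$, then $\mathbb E(S+L)^2\lesssim p+m=o(m^2)$. So $T(A)\to\infty$ in probability, and both sides of (3.2) tend to zero.

For the estimated matrix, choose $\varepsilon_p\to0$ with $\mathbb P(\delta(\hat\Omega)>\varepsilon_p)\to0$. Since the sequence $A$ was arbitrary, (3.2) holds for $T(A)$ uniformly over $\{A:\delta(A)\le\varepsilon_p\}$. The window is independent of $\hat\Omega$, so conditioning on $\hat\Omega$ proves (3.2) for $\hat T_t$. Under $\mathbb H_{0,t}$ we have $\bar\Psi_p=0$ and $\sigma_1=\sigma_0$, so the limit is $\Phi(x)$.

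Finally, $Q_\pi^2\le2\log\frac1{2\pi}$ for $\pi\le\frac12$, because $1-\Phi(x)\le\frac12e^{-x^2/2}$ for $x\ge0$. By Cauchy–Schwarz, (3.3) implies $m_0\ge Q_{\pi_0}\sigma_0+Q_{\pi_1}\sigma_1$. Taking $x=Q_{\pi_0}$ in (3.2) bounds the miss probability by $\pi_1+o(1)$. ∎

# Appendices

## A The barrier function at a single node

**Lemma A.1.**

(a) $v_w\asymp1$.

(b) For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. For every $w$ there is a smooth even function $G$ on $\mathbb R^w$ such that
$$\mathbb E\big(F(\zeta)-G(\zeta)\big)^2\le\varepsilon^2,\qquad|\nabla G|\le C_\varepsilon,\qquad\|\nabla^2G\|\le C_\varepsilon .$$

*Proof.* Let $Y=|\zeta|^2/w$. For $y>0$ and $\theta=(1-1/y)/2$, the chi-square moment generating function gives $\mathbb Ee^{\theta w(Y-y)}=e^{-wf(y)/2}$. By Markov's inequality, this bounds $\mathbb P(Y\ge y)$ if $y>1$ and $\mathbb P(Y\le y)$ if $y<1$. Using the two solutions of $wf(y)=x$, we obtain the Chernoff bound
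$$\mathbb P(F(\zeta)>x)\le2e^{-x/2}\qquad(x>0,\ w\ge1).\tag{A.1}$$

(a) Each $v_w$ is positive and finite. As $w\to\infty$, the classical central limit theorem and $f(y)\sim(y-1)^2/2$ at $y=1$ give $F(\zeta)\xrightarrow d\chi_1^2$. By (A.1) the moments converge, so $v_w\to2$.

(b) By (A.1), there is $\ell$ such that $\mathbb E[F(\zeta)^2;F(\zeta)>\ell]\le\varepsilon^2$ for all $w$. Choose a smooth $\tau$ on $[0,\infty)$ with $0\le\tau(x)\le x$, equal to $x$ for $x\le\ell$ and to $0$ for $x\ge2\ell$. Put $G=\tau\circ F$ and $G(0)=0$. Then $G$ vanishes near the origin, is smooth and even, and satisfies the first bound.

On $\{F\le2\ell\}$, the number $y=|z|^2/w$ satisfies $f(y)\le2\ell$. It therefore lies in a compact subinterval of $(0,\infty)$ that depends only on $\ell$. We have
$$\nabla F=2\Big(1-\frac1y\Big)z,\qquad|\nabla F|^2=\frac{4w(y-1)^2}y,\qquad\nabla^2F=2\Big(1-\frac1y\Big)I_w+\frac4y\,\frac{zz^\top}{|z|^2}.$$
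By (2.1) and $wf(y)\le2\ell$, both derivatives are bounded on this set in terms of $\ell$ alone. Since $G$ vanishes outside it, the chain rule finishes the proof. ∎

## B Gaussian lemmas

The first lemma is a standard variant of Gebelein's inequality; compare [Arc94, Lemma 1].

**Lemma B.1.** Let $(Z_s)$ be an $R$-array, and let $g$ be even with $\mathbb Eg(\zeta)^2<\infty$. There are $a_k\ge0$, depending only on $g$, such that
$$\operatorname{cov}(g(Z_s),g(Z_u))=\sum_{k\ge1}a_kR_{su}^{2k},\qquad\sum_{k\ge1}a_k=\operatorname{var}g(\zeta).$$
Consequently,
$$p\operatorname{var}g(\zeta)\le\operatorname{var}\sum_sg(Z_s)\le p\|R\|\operatorname{var}g(\zeta).$$

*Proof.* Expand $g=\sum_\nu c_\nu\mathrm{He}_\nu$ in the orthonormal Hermite basis on $\mathbb R^w$. Only even total degrees occur, because $g$ is even. By Mehler's formula, $\mathbb E[\mathrm{He}_\nu(Z_s)\mathrm{He}_{\nu'}(Z_u)]$ equals $R_{su}^{\deg\nu}$ if $\nu=\nu'$ and is zero otherwise. Take $a_k=\sum_{\deg\nu=2k}c_\nu^2$.

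Each covariance then lies between $0$ and $R_{su}^2\operatorname{var}g(\zeta)$. The terms with $s=u$ give the lower bound, and (6.1) gives the upper bound. ∎

The next lemma is a bounded-derivative form of [Cha09, Theorem 2.2]. Its proof combines the interpolation used there with Tikhomirov's differential equation for the characteristic function [Tik80].

**Lemma B.2.** Let $\xi$ be a standard Gaussian vector, and let $H\in C^2$ satisfy $|\nabla H|\le a$ and $\|\nabla^2H\|\le b$. If $H(\xi)$ has mean zero and variance $v$, then
$$\big|\mathbb Ee^{i\lambda H(\xi)}-e^{-v\lambda^2/2}\big|\le ab\lambda^2\qquad(\lambda\in\mathbb R).$$

*Proof.* Let $\xi'$ be an independent copy of $\xi$, and put $\xi_\theta=\xi\cos\theta+\xi'\sin\theta$. The derivative $\dot\xi_\theta$ is standard Gaussian and independent of $\xi_\theta$, and $\xi=\xi_\theta\cos\theta-\dot\xi_\theta\sin\theta$. For $U,V\in C^1$ with bounded gradients, integration by parts in $\dot\xi_\theta$ gives
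$$\frac d{d\theta}\mathbb E[U(\xi)V(\xi_\theta)]=\mathbb E\big[U(\xi)\nabla V(\xi_\theta)\cdot\dot\xi_\theta\big]=-\sin\theta\;\mathbb E\big[\nabla U(\xi)\cdot\nabla V(\xi_\theta)\big].$$
Integrating in $\theta$ yields
$$\mathbb E[U(\xi)V(\xi)]-\mathbb EU(\xi)\,\mathbb EV(\xi)=\int_0^{\pi/2}\mathbb E\big[\nabla U(\xi)\cdot\nabla V(\xi_\theta)\big]\sin\theta\,d\theta.\tag{B.1}$$
In particular, $\operatorname{var}U(\xi)\le\sup|\nabla U|^2$ for real $U$, in any dimension.

The function $\Gamma_\theta=\nabla H(\xi)\cdot\nabla H(\xi_\theta)$ of $(\xi,\xi')$ has gradient of length at most $2ab$. Hence $\mathbb E|\Gamma_\theta-\mathbb E\Gamma_\theta|\le2ab$.

Let $\varphi(\lambda)=\mathbb Ee^{i\lambda H(\xi)}$. Apply (B.1) with $V=H$, first for $U=e^{i\lambda H}$ and then for $U=H$. This gives
$$\varphi'(\lambda)+v\lambda\varphi(\lambda)=-\lambda\int_0^{\pi/2}\mathbb E\big[e^{i\lambda H(\xi)}(\Gamma_\theta-\mathbb E\Gamma_\theta)\big]\sin\theta\,d\theta .$$
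Thus $\big|(e^{v\lambda^2/2}\varphi)'\big|\le2ab|\lambda|e^{v\lambda^2/2}$. Integrate from $0$ to $\lambda$ and divide by $e^{v\lambda^2/2}$. ∎

The last lemma is needed only for the estimated matrix.

**Lemma B.3.** If $A$ and $A'$ are symmetric with eigenvalues in $[1/K,K]$ for a fixed $K>1$, then
$$|\sigma^2(A)-\sigma^2(A')|\lesssim\sqrt p\,\|A-A'\|_F .$$

*Proof.* Put $R=R(A)$ and $R'=R(A')$. Since $x^{-1/2}$ is Lipschitz on $[1/K,K]$ and $\|UV\|_F\le\|U\|\|V\|_F$, we have $\|R-R'\|_F\lesssim\|A-A'\|_F$.

The eigenvalues of $R$ and $R'$ lie in $[K^{-2},K^2]$. Their $2\times2$ principal submatrices then show that their off-diagonal entries have modulus at most $r_0=1-K^{-2}$. By Lemma B.1, $h_w$ is a convex combination of $r^2,r^4,\ldots$. Hence
$$|h_w'(r)|\le|r|\sup_{k\ge1}2kr_0^{2k-2}\lesssim|r|\qquad(|r|\le r_0).$$
The diagonal terms of $\sigma^2(A)$ and $\sigma^2(A')$ cancel. The mean value theorem, Cauchy–Schwarz and (6.1) give
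$$|\sigma^2(A)-\sigma^2(A')|\lesssim\sum_{s\ne u}\big(|R_{su}|+|R'_{su}|\big)|R_{su}-R'_{su}|\lesssim\sqrt p\,\|R-R'\|_F .\qquad∎$$
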